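# On a short proof of the semi-convergence theorem for the parameterized SHSS method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ma gave a necessary and sufficient condition for the semi-convergence of the parameterized single-step HSS (P-SHSS) method with positive parameters. It applies to consistent singular systems $(W+iT)x=b$ with $W,T$ real symmetric positive semi-definite. We give a short, self-contained proof of their theorem. Every initial guess is a solution plus a vector in $\operatorname{range}(W)+\operatorname{range}(T)$, and the error never leaves this subspace. The ordinary test for the decay of matrix powers is therefore enough. No index, pseudo-spectral radius or canonical form of a singular matrix is used.

*Keywords:* Complex symmetric systems; Singular systems; P-SHSS method; Semi-convergence

## 1. Introduction

We study the linear system

$$Ax\equiv(W+iT)x=b, \tag{1.1}$$

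in which $W,T\in\mathbb R^{n\times n}$ are symmetric positive semi-definite, $A\ne0$ and $i=\sqrt{-1}$. The matrix $A$ may be singular, and we assume throughout that the system is consistent, that is, $b\in\operatorname{range}(A)$. All ranges and null spaces are taken over $\mathbb C$. Systems of this form occur, for example, in structural dynamics and optical tomography; see the references in [1].

For nonsingular problems, Bai, Golub and Ng [2] introduced the Hermitian and skew-Hermitian splitting (HSS) method, and Bai, Benzi and Chen [3] modified it for complex symmetric matrices. Li and Wu [4] proposed a single-step version, from which Zeng and Ma [5] obtained the P-SHSS method.

For singular problems, Bai [6] analyzed the HSS method and Chen and Liu [7] its modified version. Li and Ma characterized the semi-convergence of the P-SHSS method in [1, Theorem 3.1], and treated an Euler preconditioned variant in [8]. The proof in [1] starts from the general criterion [9] that the iteration matrix $G$ must satisfy $\operatorname{index}(I-G)=1$ and have pseudo-spectral radius below one. It checks these conditions by means of null-space lemmas and the unitary block form of range-Hermitian matrices. For other splittings the index condition has been checked directly, by comparing the null spaces of $I-G$ and $(I-G)^2$; see, e.g., [10].

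In this paper we prove the theorem of Li and Ma without that criterion. We measure the error from a solution chosen to suit the initial guess, after which the argument is the one used for nonsingular systems. Restricting an iteration to a range space is a familiar idea: see Hayami and Sugihara [11] for Krylov methods, Park and Xu [12] for symmetric semi-definite systems, and Hansen and Hochstenbach [13] for the Kaczmarz method. The reduced matrix and the final Rayleigh quotient calculation are taken from [1]. Our contribution is the shorter passage from the singular iteration to that calculation.

Section 2 recalls the method and fixes the notation. Section 3 contains the proof and two consequences. A small exact example follows in Section 4, and Section 5 concludes.

## 2. The P-SHSS method and its reduced matrix

Fix $\alpha>0$ and $\omega>0$, and put $H=\omega W+T$ and $K=\omega T-W$. Both matrices are symmetric, $H$ is positive semi-definite, and

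$$(\omega-i)A=H+iK. \tag{2.1}$$

**Algorithm 2.1** (*The P-SHSS method* [5])**.** Choose $x^{(0)}\in\mathbb C^n$, and for $k=0,1,2,\dots$ solve

$$(\alpha I+H)x^{(k+1)}=(\alpha I-iK)x^{(k)}+(\omega-i)b. \tag{2.2}$$

The iteration matrix and the associated preconditioner are

$$G=(\alpha I+H)^{-1}(\alpha I-iK),\qquad M=(\omega-i)^{-1}(\alpha I+H).$$

By (2.1), $M^{-1}A=I-G$, and the fixed points of (2.2) are the solutions of (1.1). The method is *semi-convergent* if, for every $x^{(0)}$, the iterates converge to a solution of (1.1).

Let $r=\operatorname{rank}(A)$, and let the columns of $Q\in\mathbb C^{n\times r}$ be any orthonormal basis of $\operatorname{range}(A)$. Define

$$\tilde H=Q^*HQ,\qquad \tilde K=Q^*KQ,\qquad \tilde G=(\alpha I+\tilde H)^{-1}(\alpha I-i\tilde K).$$

Taking for $Q$ the first $r$ columns of the unitary matrix $U$ of [1] gives $\tilde H=\omega\tilde W+\tilde T$, $\tilde K=\omega\tilde T-\tilde W$ and $\tilde G=\tilde{\mathcal T}_{\alpha,\omega}$, in the notation of [1, Eq. (3.1)].

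The only convergence result we use is the textbook fact that a square matrix $B$ satisfies $B^k\to0$ if and only if all its eigenvalues have modulus less than one [14, Theorem 5.6.12].

## 3. Semi-convergence analysis and consequences for preconditioning

We first record a positivity property.

**Lemma 3.1.** *Let $\mathcal R=\operatorname{range}(W)+\operatorname{range}(T)$. Then $x^*Hx>0$ for every nonzero $x\in\mathcal R$. Moreover, $A$ is one-to-one on $\mathcal R$, and $A\mathcal R=\operatorname{range}(A)=\mathcal R$.*

**Proof.** If $x\in\mathcal R$ and $x^*Hx=\omega\|W^{1/2}x\|_2^2+\|T^{1/2}x\|_2^2$ vanishes, then $Wx=Tx=0$. Hence $x$ is orthogonal to $\mathcal R$, so $x=0$. By (2.1), $x^*Hx$ is the real part of $(\omega-i)x^*Ax$, so $A$ is one-to-one on $\mathcal R$. Since $A\mathcal R\subseteq\operatorname{range}(A)\subseteq\mathcal R$, the three spaces coincide by dimension. ∎

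We can now prove the theorem of Li and Ma.

**Theorem 3.1** ([1, Theorem 3.1])**.** *Let $W,T\in\mathbb R^{n\times n}$ be symmetric positive semi-definite, $A=W+iT\neq0$, $b\in\operatorname{range}(A)$ and $\alpha,\omega>0$. For an eigenpair $(\tilde\lambda,\tilde x)$ of $\tilde G$, set*

$$\tilde a=\frac{\tilde x^*\tilde H\tilde x}{\tilde x^*\tilde x},\qquad \tilde b=\frac{\tilde x^*\tilde K\tilde x}{\tilde x^*\tilde x}.$$

*Then $\tilde a>0$ and*

$$\tilde\lambda=\frac{\alpha-i\tilde b}{\alpha+\tilde a}. \tag{3.1}$$

*The P-SHSS method is semi-convergent if and only if, for every eigenvector $\tilde x$ of $\tilde G$,*

$$\alpha>\max\left\{0,\ \frac{\tilde b^2-\tilde a^2}{2\tilde a}\right\}. \tag{3.2}$$

**Proof.** The matrices $H$ and $K$ map into $\mathcal R=\operatorname{range}(Q)$. Thus $HQ=Q\tilde H$ and $KQ=Q\tilde K$, and consequently $GQ=Q\tilde G$.

Given $x^{(0)}$, Lemma 3.1 provides a unique $y\in\mathbb C^r$ with $AQy=Ax^{(0)}-b$. Then $z=x^{(0)}-Qy$ solves (1.1) and is a fixed point of (2.2). Therefore

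$$x^{(k)}=z+Q\tilde G^ky,\qquad Ax^{(k)}-b=AQ\,\tilde G^ky. \tag{3.3}$$

Every $y$ occurs in this way, as one sees by adding $Qy$ to a solution. If $\tilde G^k\to0$, the first formula gives $x^{(k)}\to z$. Conversely, semi-convergence and the second formula give $\tilde G^ky\to0$ for all $y$, because $AQ$ is one-to-one. So the method is semi-convergent exactly when every eigenvalue of $\tilde G$ satisfies $|\tilde\lambda|<1$.

Finally, multiplying $(\alpha I-i\tilde K)\tilde x=\tilde\lambda(\alpha I+\tilde H)\tilde x$ on the left by $\tilde x^*$ gives (3.1). Here $\tilde b$ is real, and $\tilde a>0$ by Lemma 3.1 applied to $Q\tilde x$. Hence $|\tilde\lambda|<1$ means $\alpha^2+\tilde b^2<(\alpha+\tilde a)^2$, which for $\alpha>0$ is (3.2). ∎

**Remark 3.1.** The quantifier "for every eigenvector" is implicit in [1], and Section 4 shows that it is needed. The proof does not require $A$ to be singular, and it applies unchanged to Hermitian positive semi-definite $W$ and $T$.

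**Remark 3.2.** Lemma 3.1 and formula (3.3) replace the following ingredients of the proof in [1]:

- the general two-condition criterion for semi-convergence;
- the three quoted lemmas on null spaces and definiteness [1, Lemmas 3.1–3.3];
- the quoted structure theorem for range-Hermitian matrices [1, Lemma 3.4];
- the block diagonalization of $G$, the computation of the index and the identification of the pseudo-spectral radius [1, Lemma 3.5 and the paragraph after it].

In particular, the eigenvalue $1$ of $G$ never has to be examined.

The rest of this section is not needed for Theorem 3.1. It shows that the further conclusions in [1, Lemma 3.6 and Theorem 3.2], and the index statement, follow from the same argument. Let $\eta_{\min}$ and $\eta_{\max}$ be the smallest and largest positive eigenvalues of $H$, and let $\mu_{\max}=\|K\|_2$.

Since $W$ and $T$ vanish on $\mathcal R^\perp$, so do $A$ and $H$. Lemma 3.1 then shows that $\operatorname{null}(A)=\mathcal R^\perp$ and that the eigenvalues of $\tilde H$ are the positive eigenvalues of $H$. Also $\|\tilde K\|_2\le\mu_{\max}$.

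**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, let $z$ be the solution of (1.1) nearest to $x^{(0)}$ in the Euclidean norm. Then*

$$\|x^{(k)}-z\|_2\le\delta^k\|x^{(0)}-z\|_2,\qquad \delta=\frac{\sqrt{\alpha^2+\mu_{\max}^2}}{\alpha+\eta_{\min}},$$

*and the spectral radius of $\tilde G$ is at most $\delta$. In particular, the method is semi-convergent if*

$$\alpha>\max\left\{0,\ \frac{\mu_{\max}^2-\eta_{\min}^2}{2\eta_{\min}}\right\}. \tag{3.4}$$

**Proof.** The solution $z$ in (3.3) satisfies $x^{(0)}-z\in\mathcal R=\operatorname{null}(A)^\perp$, so it is the nearest one. As in the nonsingular case [4, 5],

$$\|\tilde G\|_2\le\|(\alpha I+\tilde H)^{-1}\|_2\,\|\alpha I-i\tilde K\|_2\le\delta.$$

Both bounds follow, the first by (3.3). Condition (3.4) is equivalent to $\delta<1$. ∎

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, $M^{-1}A$ has $r$ nonzero eigenvalues, counted with multiplicity. They have the form $\tilde\xi=(\tilde a+i\tilde b)/(\alpha+\tilde a)$ and satisfy*

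$$\frac{\eta_{\min}}{\alpha+\eta_{\min}}\le\Re(\tilde\xi)\le\frac{\eta_{\max}}{\alpha+\eta_{\max}},\qquad |\Im(\tilde\xi)|\le\frac{\mu_{\max}}{\alpha+\eta_{\min}}.$$

*If $A$ is singular, the remaining $n-r$ eigenvalues are zero and $\operatorname{index}(I-G)=1$.*

**Proof.** The matrix $M^{-1}A=I-G$ vanishes on $\mathcal R^\perp$ and acts on $\mathcal R$ as $I-\tilde G$ in the basis $Q$. By (3.1), the eigenvalues of $I-\tilde G$ are the numbers $\tilde\xi$. The bounds follow from $\eta_{\min}\le\tilde a\le\eta_{\max}$ and $|\tilde b|\le\mu_{\max}$. They show that $I-\tilde G$ is nonsingular, which gives the last assertion. ∎

## 4. An exact example

Take $W=\operatorname{diag}(1,0,0)$, $T=\operatorname{diag}(0,1,0)$, $\omega=2$ and any $b\in\operatorname{range}(A)$. With the first two coordinate vectors as the columns of $Q$, we obtain

$$\tilde H=\operatorname{diag}(2,1),\qquad \tilde K=\operatorname{diag}(-1,2),\qquad \tilde G=\operatorname{diag}\left(\frac{\alpha+i}{\alpha+2},\ \frac{\alpha-2i}{\alpha+1}\right).$$

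The first eigenvector has $(\tilde a,\tilde b)=(2,-1)$ and satisfies (3.2) for all $\alpha>0$. The second has $(\tilde a,\tilde b)=(1,2)$ and satisfies it only for $\alpha>3/2$. Thus the method is semi-convergent exactly when $\alpha>3/2$, and testing a single eigenvector would not suffice. At $\alpha=3/2$ the second eigenvalue is $(3-4i)/5$, which has modulus one. Since $\eta_{\min}=1$ and $\mu_{\max}=2$, the sufficient condition (3.4) is also necessary in this example.

## 5. Conclusions

For consistent systems (1.1) with symmetric positive semi-definite $W,T$ and positive $\alpha,\omega$, we have proved the semi-convergence theorem of Li and Ma from the positivity of $\omega W+T$ on $\operatorname{range}(W)+\operatorname{range}(T)$ and the error formula (3.3). The same argument identifies the limit, when the method is semi-convergent, as the solution nearest to the initial guess. It also recovers their sufficient condition and their eigenvalue bounds for the preconditioned matrix.
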